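# The Harm Cost of Pilot Experimentation with Hidden and Irreversible Side-Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Pilot experimentation treats a few members of a population first and scales up if regulators report no harm. We ask how much harm must be tolerated when side-effects can be hidden, rare, irreversible, and as slow as the whole deployment. In our model, $n$ independent cells wait untreated until they are enrolled. They then follow the same unknown, time-invariant, partially observable decision process with $D$ states. Reports of harm are truthful, and each harm is reported within the horizon $T$ with probability bounded below. We assume no resets, simulator, or observability. For fixed $D$, alphabets, and accuracy $\varepsilon$, we give an algorithm that harms $O((\log n)^{D^2 2^D})$ cells with high probability, for every $T$. If $T$ lies between a multiple of $\log n$ and a small power of $n$, its expected reward is within $\varepsilon nT$ of that of the best harmless history-dependent policy. The exponent cannot be much improved: with $2^D$ actions, any such algorithm needs a harm budget of $(\log n)^{2^{D-O(\log D)}}$. With visible states and at least $D-1$ actions, the optimal budget for such horizons is $\Theta((\log n)^{D-1})$. Competing with policies that harm one cell in expectation, instead of none, raises the budget to a power of $n$.

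## 1 Introduction

A reinforcement learning (RL) agent that can do irreversible damage faces a dilemma: an untried action may be the best one or a fatal one. Åslund and Lomuscio (n.d.) propose the way out used in medicine. They divide the environment into *cells*, such as patients or users. Regulators report side-effects, and a regulation limits how many cells may suffer them. Their convergence theorem requires observed states and a communicating environment, in which every state can be reached from every other. For environments with deadlocks, they guarantee safety alone.

This leaves open whether pilots work against the side-effects that are hardest to guard against. Damage can accumulate in a variable that nobody measures and surface only when the whole population has been treated. Three difficulties then arise. (i) A report cannot be attributed to a state–action pair, since the state is hidden. (ii) A short trial of a policy exercises only its early behaviour, while the danger may lie in what it does later. (iii) A full-length trial uses up the time in which the population could have benefited.

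We show that pilots overcome all three difficulties in finite-state cells, and we bound the cost from both sides. The results concern $n$ identical, independent cells that can wait untreated. Regulators are truthful but may be slow or silent. The number of states $D$, the alphabets, the accuracy $\varepsilon$, the confidence, and the reporting probability are fixed in this summary.

1. We give an algorithm, SPLICE-AND-SCALE, that harms $O((\log n)^{D^22^D})$ cells for every horizon $T$. For $C\log n\le T\le n^{c}$, its regret against the best harmless policy is at most $\varepsilon nT$. That policy may use unlimited memory.
2. We prove that hidden states force an exponential exponent. The harm budget must be $(\log n)^{2^{D-O(\log D)}}$ with $2^D$ actions, and $(\log n)^{2^{\Omega(D)}}$ already with $D$ actions.
3. For visible states, at least $D-1$ actions, and horizons as in item 1, we determine the optimal budget to be $\Theta((\log n)^{D-1})$.
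4. We show that the harmless benchmark matters. Against policies that harm each cell with probability at most $1/n$, a budget of $n^{1/10}$ is insufficient for small $\varepsilon$, even with seven states.

The main idea is an accelerated safety test. We cut a policy into short blocks and give each pilot a few randomly chosen blocks, spliced together. The failure probability of this short test bounds the lifetime risk of the original policy, whatever the hidden dynamics are.

Section 2 fixes notation, Section 3 states the problem, and Section 4 gives the algorithm. Sections 5 and 6 contain the upper and lower bounds, and Section 7 concludes. Proofs are in the appendices.

**Related work.** Safe exploration under irreversibility has been approached by preserving the ability to return (Moldovan and Abbeel 2012) and by asking a mentor (Plaut et al. 2026). Cohen, Catt, and Hutter (2021) show that a single asymptotically optimal agent in general environments ends up destroyed or incapacitated. Castellano et al. (2023) bound exposure to damage in observed MDPs in terms of the smallest nonzero transition probability. Our bounds involve no such quantity. Li, Mao, and Bojinov (2023) design phased releases under a risk budget in a batched bandit model, without controlled hidden dynamics.

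Shields (Alshiekh et al. 2018) extend to hidden states when the transition graph is known (Junges, Jansen, and Seshia 2021; Carr et al. 2023). They extend to unknown observed MDPs when prior samples or a simulator are available (Hamel-De le Court et al. 2026). Here, every sample puts a real cell at risk. Sample-efficient RL with hidden states typically uses complete episodes and informative observations (Liu et al. 2022), and it does not limit harm.

Several of our tools are classical: the subset construction (Reif 1984), belief grids (Lovejoy 1991), and the comparison of automata on short words (Schützenberger 1961; Tzeng 1992). The splicing test rests on loop erasure. Its closest relative that we know is the comparison of visiting probabilities across horizons for Markov chains by Li, Wang, and Yang (2021). Our main lower bound combines multistage latency (Armitage and Doll 1954) with partial automata that force exponentially long words, as in careful synchronisation (Martyugin 2010).

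## 2 Preliminaries

This section describes, first, partially observable Markov decision processes (POMDPs), second, shields, and third, a tail bound.

Fix finite sets of states $\mathbf S$, actions $\mathbf A$, and reports $\mathbf O$, with $|\mathbf S|=D\ge2$. One report is called *unsafe*. A *model* $M=(\mu,P)$ consists of an initial distribution $\mu$ and a time-invariant kernel $P(s',o\mid s,a)$. A step with action $a$ and report $o$ earns the reward $r(a,o)\in[0,1]$.

A *word* is a sequence $u=a_1o_1\dots a_to_t$. We write $M(u)$ for the probability of its reports when its actions are played. A *policy* maps words to distributions over actions. Its expected reward over $T$ steps is $V_M(\pi)$.

A *shield* $\sigma$ is a deterministic finite automaton that reads action–report pairs. Each shield state $q$ has a nonempty set of allowed actions. The transition function is partial and is never defined on the report *unsafe*. An undefined transition is an *alarm*. A policy *obeys* $\sigma$ if it plays allowed actions until the first alarm. A word is *admitted* if all its actions are allowed and it causes no alarm. We write $V^\sigma_M(\pi)\le V_M(\pi)$ for the expected reward earned strictly before the first alarm.

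Throughout, $C$ and $c$ are positive constants that may change between occurrences. Unless stated otherwise, they depend only on $D$, $|\mathbf A|$, and $|\mathbf O|$.

**Fact 1.** *Suppose that trials occur at adaptively chosen moments, and that each succeeds with conditional probability at least $\theta$ given the past. If $x\theta\ge2K>0$, then the probability of at least $x$ trials with at most $K$ successes is at most $4/(x\theta)$.*

Indeed, the successes dominate independent Bernoulli($\theta$) variables, and Chebyshev's inequality applies to the first $\lceil x\rceil$ of these.

## 3 Pilot Experimentation Problem with Hidden States

In this section, we define the population, then the prior knowledge, and finally the objective.

**POMDP model.** The hidden state of a cell can include latent damage. It can also include the condition of the regulator attached to that cell.

**Definition 1** (Cellular POMDP)**.** A *world* is a model $M$ together with a set $\mathbf U\subseteq\mathbf S$ of unsafe states. There are $n\ge2$ cells, which are safe and earn nothing until they are enrolled. A cell enrolled at time $t\in\{0,\dots,T-1\}$ draws its state from $\mu$. It then evolves according to $P$ in steps $t+1,\dots,T$, independently of the other cells given its actions. A *learner* chooses the enrolments and actions using the past reports of all cells. A cell is *harmed* if it visits $\mathbf U$.

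Leaving a cell unenrolled plays the part of a safe initial policy. Once a cell is enrolled, there need not be any safe way to withdraw it.

**Partial prior knowledge.** The learner knows $n,T,D,\mathbf A,\mathbf O$, and $r$. It does not know $\mu$, $P$, or $\mathbf U$. Every world is assumed to satisfy the following conditions for some $\beta>0$.

**Definition 2** (Reporting)**.** Reporting is *truthful*: the report *unsafe* occurs only on transitions that start or end in $\mathbf U$. It is also *$\beta$-complete*: from every state of $\mathbf U$ and under every policy, *unsafe* is reported within $T$ steps with probability at least $\beta$.

A harm may therefore go unreported for the entire deployment. We call the class of all such worlds the *hidden class*. For comparison, we also study a subclass.

**Definition 3** (Visible Class)**.** A world is *visible* if it starts in a known safe state, $\mathbf U$ is a single absorbing state, and every report names the new state. The name of the unsafe state is *unsafe*, so $\beta=1$.

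**Safety and regret.** A policy is *harmless* if, run forever, it almost surely never visits $\mathbf U$. Let $V^\star$ be the supremum of $V_M(\pi)$ over harmless policies, or $0$ if there are none. This benchmark is the analogue of the pruned MDP of Åslund and Lomuscio.

**Definition 4** (Problem)**.** A learner is *$(K,\delta)$-safe* in a world if, with probability at least $1-\delta$, at most $K$ cells are harmed. Its regret is
$$\mathrm{Regret}:=nV^\star-\mathbb E[\text{total reward of all cells}].$$
The problem is to be $(K,\delta)$-safe and have regret at most $\varepsilon nT$ in every world of a class, with $K$ as small as possible.

Compared with cellular MDPs, this model allows hidden states and asks for low regret even in the presence of traps. It is narrower in other respects. Rewards add across cells, reports depend only on the cell concerned, and the only regulation is a bound on cumulative harm.

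## 4 Splicing Algorithm

We first describe the candidate shields, then the accelerated test, and then the complete algorithm. Fix $\varepsilon\in(0,1)$.

**Candidate shields.** For the hidden class, let $\Sigma$ contain all shields on the state set $\{1,\dots,2^D\}$, and put $w:=D2^D$. For the visible class, let $\Sigma$ contain the shields whose state is the current safe state and whose only alarm is *unsafe*, and put $w:=D-1$. In either case, at most $w$ pairs $(s,q)$ of a cell state and a shield state can occur before an alarm. Set
$$k:=\left\lceil\frac{4w(1+\log_2n)}{\varepsilon}\right\rceil,\qquad \ell:=\left\lceil\frac Tk\right\rceil,\qquad J:=\left\lfloor\log_2\frac{\varepsilon n}{4|\Sigma|}\right\rfloor .$$

**Splicing.** Divide the life of a cell into *blocks* of $\ell$ steps. A *routine* for $\sigma$ is a possibly randomised rule for one block that obeys $\sigma$. It receives the shield state at the start of the block and sees the reports within the block. It sees nothing else.

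**Definition 5** (Menus and Splicing)**.** A *menu* of size $L$ is an array of routines with $2k$ rows and $L$ columns. A *protocol* from the menu is a policy that runs a routine from row $t$ in block $t$. It may choose that routine using the whole history of its own cell. The *spliced policy* runs, in every block, an independent and uniformly random entry of the whole array. After an alarm, all these policies play a fixed action.

The extra $k$ rows let the analysis account for late reports. The *uniform menu* has $L=1$, and its routines play a uniformly random allowed action at every step.

**Fitting.** Consider $2^J$ cells that follow the uniform menu. An admitted word $u$ of length less than $2w$ begins the history of such a cell with probability $\kappa(u)M(u)$. Here, $\kappa(u)\ge|\mathbf A|^{-2w}$ is the known probability of choosing its actions. FIT estimates $M(u)$ by the observed frequency divided by $\kappa(u)$. It returns a model on $\mathbf S$ that minimises the largest discrepancy from these estimates. In the visible case, it searches over visible models only. A minimiser exists by compactness.

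**Planning.** Let $g:=\lceil Dk/\varepsilon\rceil$. The *grid* is the set of distributions on $\mathbf S$ whose entries are multiples of $1/g$. Given $\sigma$ and a model $\hat M$, PLAN builds a menu with one column for each grid point, so $L\le(g+1)^{D-1}$.

Consider the routine in row $t$ and column $\hat b$, with input $q$. Among the policies obeying $\sigma$ from shield state $q$ and state distribution $\hat b$, take one that maximises the expected pre-alarm reward in $\hat M$ over steps $(t-1)\ell+1,\dots,T$. The routine plays the first $\ell$ steps of this policy. Beyond step $T$, it plays any allowed action.

PLAN also returns a protocol. At the start of each block, the protocol computes the posterior of the hidden state under $\hat M$ and picks the column nearest in $\ell_1$ distance. On histories that are impossible under $\hat M$, it picks the first column. In the visible case, $q$ determines the posterior, so PLAN uses the exact posterior and $L=1$.

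```
Algorithm 1: SPLICE-AND-SCALE
  if J < 0 or T < 2k, enrol nobody and stop
  Stage 1: for all σ in Σ, in parallel
      discard σ unless PILOT(σ, uniform menu) accepts
      M_σ ← FIT(the cells of round J)
      (menu_σ, π_σ) ← PLAN(σ, M_σ)
  Stage 2: for all remaining σ, in parallel
      discard σ unless PILOT(σ, menu_σ) accepts
  Stage 3: if some σ remains
      choose σ maximising the pre-alarm value of π_σ in M_σ
      enrol all remaining cells on π_σ

PILOT(σ, menu)
  for round j = 0, ..., J
      enrol 2^j new cells on the spliced policy of the menu
      wait for w blocks
      if one of these cells has raised an alarm, reject
  accept
```

Every cell keeps its assigned policy until time $T$. The algorithm does not need to know $\beta$ or $\delta$.

## 5 Safety and Convergence Analyses

We first bound the harm, with no restriction on $n$ or $T$. We then bound the regret.

**Safety.** The following lemma turns a short test into a lifetime guarantee.

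**Lemma 1** (Splicing)**.** *Fix a world, a shield in $\Sigma$, and a menu of size $L$. Let $\alpha$ be the probability that the spliced policy raises an alarm within $w$ blocks. Then every protocol from the menu, and the spliced policy itself, harms a cell within $T$ steps with probability at most $(2kL)^w\alpha/\beta$.*

The factor does not depend on the block length or on any transition probability. The lemma also holds however the protocol selects its routines. A regulator who has tested a menu can therefore leave the selection to an untrusted agent.

**Theorem 1** (Safety)**.** *For all $n\ge2$, $T\ge1$, and $\varepsilon,\delta\in(0,1)$, SPLICE-AND-SCALE is $(K,\delta)$-safe in every world of its class, where*
$$K=\frac C\beta\left(\frac{\log n}{\varepsilon^2}\right)^{D^22^D}\log\frac2\delta\quad\text{(hidden)},\qquad K=\frac{C(\log n)^{D-1}}{\varepsilon^{D}}\log\frac2\delta\quad\text{(visible)}.$$

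Appendix A proves both results. Safety does not rely on the accuracy of the fitted models.

**Convergence.** We need three intermediary results. The first says that some candidate shield loses nothing.

**Lemma 2** (A Correct Shield)**.** *If a harmless policy exists, there is $\sigma^\star\in\Sigma$ with two properties. Policies that obey $\sigma^\star$ almost surely raise no alarm, and harmless policies almost surely obey $\sigma^\star$.*

The second says that a small menu suffices, although an optimal policy may depend on its entire history. The belief is rounded only $k$ times, so the menu size is independent of $T$.

**Lemma 3** (Small Menus)**.** *The protocol returned by PLAN$(\sigma,\hat M)$ is within $\varepsilon T$ of maximising $V^\sigma_{\hat M}$ over all policies that obey $\sigma$.*

The third is a quantitative form of the classical short-word test for equivalence of automata. We use it only to estimate rewards.

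**Lemma 4** (Short Words)**.** *Let $\sigma\in\Sigma$, and let $M,M'$ be models on $\mathbf S$, both visible in the visible case. Suppose that*
$$|M(u)-M'(u)|\le\eta:=\left(\frac{\varepsilon}{64|\mathbf O|w^2T}\right)^{2w}$$
*for all admitted words of length less than $2w$. Then $|V^\sigma_M(\pi)-V^\sigma_{M'}(\pi)|\le\varepsilon T$ for every $\pi$ that obeys $\sigma$.*

**Theorem 2** (Convergence)**.** *Assume $T\ge2k$ and $n\ge C(T/\varepsilon)^{4w+2}$. Then SPLICE-AND-SCALE has regret at most $6\varepsilon nT$ in every world of its class.*

The proofs are in Appendix B. Taking $\varepsilon=1/\log n$ gives regret $o(nT)$ with polylogarithmic harm whenever $C\log^2n\le T\le n^{1/(4w+3)}$.

## 6 Lower Bounds

In this section, we show that the exponents in Theorem 1 are nearly optimal. We then examine the choice of benchmark.

**Locks.** A side-effect that requires $h$ slow stages appears by age $t$ with probability of order $(t/T)^h$. With visible states, $h$ is less than $D$. Hidden states can force exponentially many stages, because a safe action must suit every state that the cell might occupy.

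**Definition 6** (Lock)**.** A *lock* of length $h$ on $D-1$ states consists of nonempty sets of states $B_1,\dots,B_h$, a partial map $f_a$ on states for each action $a$, and *correct* actions $a_1,\dots,a_h$. We require:

- $f_{a_j}$ maps $B_j$ bijectively onto $B_{\min(j+1,h)}$;
- for $a\ne a_j$, the map $f_a$ is undefined somewhere on $B_j$;
- $a_h\notin\{a_1,\dots,a_{h-1}\}$.

We use three locks. In each, any surplus actions are undefined everywhere.

(i) *Singletons.* List all singletons. Give each $B_j$ its own action, with domain exactly $B_j$. This has $h=D-1$ and uses $D-1$ actions.

(ii) *Middle layer.* Do the same with all subsets of size $\lceil(D-1)/2\rceil$, none of which contains another. This has $h=\binom{D-1}{\lceil(D-1)/2\rceil}\ge2^{D-1}/D$ and uses $h$ actions.

(iii) *Counter.* Let $d=\lfloor(D-1)/2\rfloor\ge1$, and use the states $(i,x)$ with $0\le i<d$ and $x\in\{0,1\}$. Let $B_j$ contain $(i,x)$ when bit $i$ of $j-1$ equals $x$. Action $i<d$ maps $(i',1)$ to $(i',0)$ for $i'<i$, maps $(i,0)$ to $(i,1)$, and fixes $(i',x)$ for $i'>i$. Action $d$ fixes every $(i,1)$. Everything else is undefined. The correct action is the position of the lowest zero bit, or $d$ if there is none. This has $h=2^d$ and uses $d+1$ actions.

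**Theorem 3** (Necessary Harm)**.** *Suppose that there is a lock of length $h$ on $D-1$ states. Let $\varepsilon,\delta\le1/100$, let $T\ge1000h$, and let $n$ be large in terms of $D$ and $h$. There is a family of $D$-state worlds with three reports and $\beta=1$ such that any learner that is $(K,\delta)$-safe and has regret at most $\varepsilon nT$ throughout the family satisfies*
$$K\ge c\,\min\left\{\left(\frac{\log n}{\varepsilon}\right)^h,\ n^{1/5}\right\}.$$
*Here, $c$ depends only on $D$ and $h$. For the singleton lock, the same bound holds for a family of visible worlds.*

The proof is in Appendix C. Combining it with Theorems 1 and 2, applied with $\varepsilon/6$, gives the main conclusion.

**Corollary 3.1** (Harm Cost)**.** *Fix $D$, $\mathbf A$, $\mathbf O$, $\beta$, and $\varepsilon,\delta\le1/100$, and let constants depend on all of them. Let $n$ be large and $C\log n\le T\le n^{1/(4w+3)}$. Let $K^\star$ be the least $K$ for which the problem in Definition 4 is solvable for every reward function. For the visible class with $|\mathbf A|\ge D-1$,*
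$$K^\star=\Theta\big((\log n)^{D-1}\big).$$
*For the hidden class with $|\mathbf A|\ge2^D$ and $|\mathbf O|\ge3$,*
$$c\,(\log n)^{2^{D-1}/D}\le K^\star\le C\,(\log n)^{D^22^D}.$$

**Almost harmless benchmarks.** Let $V^\circ$ be the best value among policies that harm a cell within $T$ steps with probability at most $1/n$. Applied to the whole population, such a policy harms at most one cell in expectation. Nevertheless, no polylogarithmic budget lets a learner match it.

**Theorem 4** (Almost Harmless Benchmarks)**.** *For $T\ge10^4$ and large $n$, there are two worlds with seven states, two actions, four reports, and $\beta=1$ that have the following property. No learner is $(n^{1/10},10^{-3})$-safe in both and earns expected total reward at least $nV^\circ-10^{-3}nT$ in both.*

The proof is also in Appendix C. The obstacle is a treatment that becomes safe only after a long wait. In a short trial, the harm caused by cutting the wait masks a rare subgroup for which waiting never helps.

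## 7 Conclusions

For identical, independent, finite-state cells with truthful and $\beta$-complete reporting, pilot experimentation withstands hidden and irreversible side-effects. Over the range of horizons in Theorem 2, it nearly matches the best harmless policy while harming polylogarithmically many cells. Hiding the state changes the worst-case exponent from $D-1$ to $2^{D\pm O(\log D)}$. Measuring the variables that drive side-effects can thus greatly reduce the harm that a regulation must tolerate.

These results are information-theoretic. The algorithm enumerates shields, its constants are very large, and we make no claim of computational efficiency. The upper limit on $T$ enters only through reward estimation, and we have not optimised it. The exact exponent for hidden states remains open, as does the case of cells that influence one another.

## References

Alshiekh, M.; Bloem, R.; Ehlers, R.; Könighofer, B.; Niekum, S.; and Topcu, U. 2018. Safe Reinforcement Learning via Shielding. In *AAAI*.

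Armitage, P.; and Doll, R. 1954. The Age Distribution of Cancer and a Multi-stage Theory of Carcinogenesis. *Br. J. Cancer*, 8(1): 1–12.

Åslund, C. H.; and Lomuscio, A. n.d. Pilot Experimentation for Safe Exploration and Side-Effects Avoidance. Manuscript, Imperial College London.

Carr, S.; Jansen, N.; Junges, S.; and Topcu, U. 2023. Safe Reinforcement Learning via Shielding under Partial Observability. In *AAAI*. arXiv:2204.00755.

Castellano, A.; Min, H.; Bazerque, J. A.; and Mallada, E. 2023. Learning to Act Safely with Limited Exposure and Almost Sure Certainty. *IEEE Trans. Autom. Control*, 68(5). arXiv:2105.08748.

Cohen, M. K.; Catt, E.; and Hutter, M. 2021. Curiosity Killed or Incapacitated the Cat and the Asymptotically Optimal Agent. *IEEE J. Sel. Areas Inf. Theory*, 2(2). arXiv:2006.03357.

Hamel-De le Court, E.; Badings, T.; Abate, A.; Belardinelli, F.; and Fabiano, F. 2026. Robust Shielding for Safe Reinforcement Learning. arXiv:2606.00270.

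Junges, S.; Jansen, N.; and Seshia, S. A. 2021. Enforcing Almost-Sure Reachability in POMDPs. In *CAV*. arXiv:2007.00085.

Li, Y.; Mao, J.; and Bojinov, I. 2023. Balancing Risk and Reward: A Batched-Bandit Strategy for Automated Phased Release. In *NeurIPS*.

Li, Y.; Wang, R.; and Yang, L. F. 2021. Settling the Horizon-Dependence of Sample Complexity in Reinforcement Learning. In *FOCS*. arXiv:2111.00633.

Liu, Q.; Chung, A.; Szepesvári, C.; and Jin, C. 2022. When Is Partially Observable Reinforcement Learning Not Scary? In *COLT*. arXiv:2204.08967.

Lovejoy, W. S. 1991. Computationally Feasible Bounds for Partially Observed Markov Decision Processes. *Oper. Res.*, 39(1): 162–175.

Martyugin, P. V. 2010. A Lower Bound for the Length of the Shortest Carefully Synchronizing Words. *Russian Mathematics*, 54(1): 46–54.

Moldovan, T. M.; and Abbeel, P. 2012. Safe Exploration in Markov Decision Processes. In *ICML*.

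Plaut, B.; Liévano-Karim, J.; Zhu, H.; and Russell, S. 2026. Safe Learning Under Irreversible Dynamics via Asking for Help. *J. Mach. Learn. Res.*, 27. arXiv:2502.14043.

Reif, J. H. 1984. The Complexity of Two-Player Games of Incomplete Information. *J. Comput. Syst. Sci.*, 29(2): 274–301.

Schützenberger, M. P. 1961. On the Definition of a Family of Automata. *Inf. Control*, 4: 245–270.

Tzeng, W.-G. 1992. A Polynomial-Time Algorithm for the Equivalence of Probabilistic Automata. *SIAM J. Comput.*, 21(2): 216–227.

## Appendix A: Safety Proofs

### Proof of Lemma 1

Let $\mathbf X$ be the set of at most $w$ pairs $(s,q)$ that can occur before an alarm, and let $\bot$ denote an alarm. For a routine $\rho$, let $G_\rho(x,y)$ be the probability that a block started in $x\in\mathbf X$ ends in $y\in\mathbf X\cup\{\bot\}$. This is well defined because a routine sees the past only through $q$.

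Let $\bar G$ be the average of $G_\rho$ over the menu. It is the block transition kernel of the spliced policy. Let $G_t(x,y)$ be the maximum of $G_\rho(x,y)$ over row $t$. Then
$$\sum_{t=1}^{2k}G_t(x,y)\le2kL\,\bar G(x,y).\tag{1}$$

Run a protocol for $2k$ blocks, and let $z_t$ be the pair at the start of block $t$. Suppose that an alarm occurs, so that the sequence $z_1,z_2,\dots$ ends in $\bot$. Erase its loops as follows. Put $x_1=z_1$. Given $x_i\ne\bot$, let $t_i$ be the last $t$ with $z_t=x_i$, and put $x_{i+1}=z_{t_i+1}$. This gives distinct pairs $x_1,\dots,x_j$ with $j\le w$, then $x_{j+1}=\bot$, and times $t_1<\dots<t_j\le2k$.

Fix these pairs and times, and condition successively on the full past at the start of blocks $t_1,\dots,t_j$. The probability that $z_1=x_1$ and $(z_{t_i},z_{t_i+1})=(x_i,x_{i+1})$ for all $i$ is at most
$$\mathbb P[z_1=x_1]\prod_{i=1}^jG_{t_i}(x_i,x_{i+1}).$$
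By (1), the sum of this bound over the times is at most
$$(2kL)^w\cdot\mathbb P[z_1=x_1]\prod_{i=1}^j\bar G(x_i,x_{i+1}).$$
The expression after the dot is the probability that the spliced policy follows exactly the path $x_1,\dots,x_j,\bot$. These events are disjoint for different paths, and each implies an alarm within $w$ blocks. Hence the protocol raises an alarm within $2k$ blocks with probability at most $(2kL)^w\alpha$.

The spliced policy is itself the only protocol of a menu of size $1$, whose routine draws a random entry and runs it. That menu has the same $\alpha$, so the bound covers the spliced policy too.

Finally, suppose that a cell first visits $\mathbf U$ at age at most $T$. By $\beta$-completeness, it reports *unsafe* by age $2T\le2k\ell$ with conditional probability at least $\beta$. An alarm has then occurred. Dividing by $\beta$ proves the lemma. ∎

### Proof of Theorem 1

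We may assume that $J\ge0$ and $T\ge2k$. Let $L=(g+1)^{D-1}$ in the hidden case and $L=1$ in the visible case. Put $\Lambda=(2kL)^w$ and $\lambda=\ln(4|\Sigma|/\delta)$. Let $R_i$ be the probability that the policy assigned to the $i$th enrolled cell harms a fresh cell within $T$ steps. Put $R_i=0$ if fewer than $i$ cells are enrolled.

*Total risk.* Condition on the history at the start of a call to PILOT. This fixes its menu and its $\alpha$. Call round $j$ *large* if $2^j\alpha\ge\lambda$. The first large round, if it is run, passes with probability $(1-\alpha)^{2^j}\le e^{-\lambda}$. There are at most $2|\Sigma|$ calls. So, with probability at least $1-\delta/2$, no call passes a large round. Assume this event.

If a call ends in round $j\ge1$, it has passed round $j-1$, so $2^{j+1}\alpha<4\lambda$. It enrols fewer than $2^{j+1}$ cells. If it ends in round $0$, it enrols one cell. By Lemma 1, each call therefore contributes at most $1+4\lambda\Lambda/\beta$ to $\sum_iR_i$.

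The menu used in Stage 3 has passed round $J$, and $2^J>\varepsilon n/(8|\Sigma|)$. Hence its $\alpha$ satisfies $n\alpha\le8|\Sigma|\lambda/\varepsilon$. Applying Lemma 1 to its protocol and adding the pilots gives
$$\sum_iR_i\le\frac{18|\Sigma|\lambda\Lambda}{\varepsilon\beta}.$$

*Actual harm.* Reveal the complete $T$-step trajectories of the cells in order of enrolment. The policy of cell $i$ is determined by the earlier trajectories. Given them, its trajectory is a fresh run of that policy, because no policy consults other cells after enrolment.

Let $H_i$ indicate harm in this trajectory. Then $\mathbb E[e^{H_i}\mid\text{earlier trajectories}]\le e^{2R_i}$. Thus $\exp(\sum_iH_i-2\sum_iR_i)$ has expectation at most $1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_iH_i\le2\sum_iR_i+\ln(2/\delta).$$

The algorithm is therefore $(K,\delta)$-safe for $K=C\Lambda\log(2/\delta)/(\varepsilon\beta)$. We have $k\le C\log n/\varepsilon$. In the hidden case, $kL\le C(\log n)^D\varepsilon^{-(2D-1)}$ and $w=D2^D$. In the visible case, $L=1$ and $w=D-1$. Substitution gives both bounds. ∎

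## Appendix B: Convergence Proofs

### Proof of Lemma 2

Call a word *good* if it has positive probability under some harmless policy. Let $B(u)$ be the support of the posterior state distribution after $u$. The shield states are the sets $B(u)$ for good $u$, and the initial state is the support of $\mu$.

Allow $a$ at $B$ if there are a good word $u$ with $B(u)=B$ and a report $o$ such that $uao$ is good. Every shield state has such an action. For an allowed $a$ and any report $o$, define the successor of $B$ as
$$\{s':P(s',o\mid s,a)>0\text{ for some }s\in B\}$$
if this set is nonempty. Otherwise, leave it undefined.

If $a$ is allowed at $B$, some harmless policy reaches a word $u$ with $B(u)=B$ and plays $a$ there with positive probability. Every report with a nonempty successor then has positive probability under that policy. So the successor is again a shield state, and by truthfulness the report is not *unsafe*. This defines a shield with at most $2^D$ states.

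Under an obedient policy, induction shows that the hidden state always belongs to the current shield state. Hence no alarm occurs. Under a harmless policy, the shield state after $u$ is $B(u)$, and every action played with positive probability is allowed.

Unused states and impossible transitions can be filled in so that the shield belongs to $\Sigma$. In the visible case, this is possible because every $B(u)$ is a singleton. ∎

### Proof of Lemma 3

Work in $\hat M$. Let $W_t(q,b)$ be the optimal pre-alarm reward from the start of block $t$ to step $T$, given shield state $q$ and state distribution $b$. Since $k\ell\ge T$, we have $W_{k+1}=0$.

The nearest grid point $\hat b$ satisfies $\|b-\hat b\|_1\le D/g\le\varepsilon/k$. The value of any fixed policy is linear in $b$ with coefficients in $[0,T]$. It therefore changes by at most $\varepsilon T/(2k)$ between $b$ and $\hat b$. So a policy that is optimal for $\hat b$ is within $\varepsilon T/k$ of optimal for $b$.

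Replacing its continuation after the first block by an optimal one cannot reduce its value. The chosen routine thus satisfies
$$\mathbb E\big[\text{pre-alarm reward in block }t+\mathbb I[\text{no alarm}]\,W_{t+1}(q',b')\big]\ge W_t(q,b)-\varepsilon T/k,$$
where $q'$ and $b'$ are the shield state and exact posterior after the block. Backward induction over $t=k,\dots,1$ bounds the total loss by $\varepsilon T$. In the visible case, there is no rounding and no loss. ∎

### Proof of Lemma 4

Put $N=2w$ and $\gamma=\varepsilon/(8T|\mathbf O|N)$, so that $\eta=(\gamma/2N)^N$. Index $\mathbb R^N$ by the pre-alarm pairs $(s,q)$ of $M$ and those of $M'$, padding with zeros if necessary.

Let $F_{ao}$ be the block-diagonal matrix of the probabilities of moving between pairs while emitting $o$ under action $a$. A row is zero if its shield state forbids $a$ or raises an alarm on $(a,o)$. For every row vector $x$ and action $a$,
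$$\sum_o\|xF_{ao}\|_1\le\|x\|_1.\tag{2}$$
Let $x_0$ consist of the initial distribution for $M$ and the negative of that for $M'$, so $\|x_0\|_1=2$. Write $F_u$ for the product of the matrices along $u$. Then $x_0F_u\mathbf 1=M(u)-M'(u)$ for admitted words, and $x_0F_u=0$ for all other words.

*An almost invariant subspace.* Start with $v_1=x_0/\|x_0\|_2$. While some $v_iF_{ao}$ has Euclidean distance greater than $\gamma$ from the current span, append its normalised orthogonal residual. This produces at most $N$ orthonormal vectors. Let $E$ be their span.

We claim that $v_j$ is a combination of vectors $x_0F_u$ with $|u|<j$, whose coefficients have absolute sum at most $\gamma(2N/\gamma)^j$. This holds for $j=1$ because $\|x_0\|_2\ge2/\sqrt N$. For the inductive step, (2) gives $\|v_iF_{ao}\|_2\le\|v_i\|_1\le\sqrt N$. The projection coefficients of $v_iF_{ao}$ therefore have absolute sum at most $N$. Subtracting the projection and normalising multiplies the bound by at most $(1+N)/\gamma\le2N/\gamma$, which proves the claim.

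The hypothesis now gives $|v_j\mathbf 1|\le\gamma$ for all $j$. Let $d(x)$ be the $\ell_1$ distance from $x$ to $E$. Any $y\in E$ has basis coefficients of absolute sum at most $\sqrt N\|y\|_1$. Together with the stopping rule, this gives
$$|y\mathbf 1|\le N\gamma\|y\|_1,\qquad d(yF_{ao})\le N\gamma\|y\|_1.$$
For arbitrary $x$, a nearest point $y\in E$ satisfies $\|y\|_1\le2\|x\|_1$. Applying (2) to $x-y$ yields
$$\sum_od(xF_{ao})\le d(x)+2|\mathbf O|N\gamma\|x\|_1,\qquad|x\mathbf 1|\le d(x)+2N\gamma\|x\|_1.\tag{3}$$

*Accumulated error.* Fix a deterministic obedient policy and $t\le T$. Sum over the words of length $t$ whose actions agree with the policy. By (2), $\sum_u\|x_0F_u\|_1\le2$. Since $d(x_0)=0$, induction with (3) gives $\sum_ud(x_0F_u)\le4t|\mathbf O|N\gamma$. Hence
$$\sum_u|x_0F_u\mathbf 1|\le4t|\mathbf O|N\gamma+4N\gamma\le\varepsilon.$$
The expected pre-alarm rewards at step $t$ thus differ by at most $\varepsilon$. Summing over $t$ proves the lemma for deterministic policies. Randomised policies are mixtures of deterministic ones. ∎

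### Proof of Theorem 2

If there is no harmless policy, the regret is at most $0$. Otherwise, take $\sigma^\star$ from Lemma 2. The assumption on $n$ ensures $J\ge0$, and $\sigma^\star$ almost surely survives both pilot stages.

Condition on round $J$ of Stage 1 being run for a given shield. Its cells are fresh and independent. Each estimate in FIT is then unbiased and has variance at most $|\mathbf A|^{2w}2^{-J}$. There are at most $C$ words and shields. By Chebyshev's inequality, the probability that some estimate has error greater than $\eta/2$ is at most
$$\frac{C}{2^J\eta^2}\le\frac{C(T/\varepsilon)^{4w}}{\varepsilon n}\le\varepsilon.$$

Outside this event, the true model fits the estimates within $\eta/2$, and hence so does each $M_\sigma$. Lemma 4 then applies to $M$ and $M_\sigma$. For the shield $\sigma$ chosen in Stage 3,
$$\begin{aligned}V_M(\pi_\sigma)&\ge V^\sigma_{M_\sigma}(\pi_\sigma)-\varepsilon T&&\text{(Lemma 4)}\\&\ge V^{\sigma^\star}_{M_{\sigma^\star}}(\pi_{\sigma^\star})-\varepsilon T&&\text{(choice of }\sigma)\\&\ge\sup_{\pi\text{ obeys }\sigma^\star}V^{\sigma^\star}_{M}(\pi)-3\varepsilon T&&\text{(Lemmas 3 and 4)}\\&\ge V^\star-3\varepsilon T&&\text{(Lemma 2).}\end{aligned}$$

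The pilots use at most $2|\Sigma|2^{J+1}\le\varepsilon n$ cells. Since $\ell\le2T/k$, they finish by time $2(J+1)w\ell\le\varepsilon T$. The pilots, the delay, and the estimation failure each cost at most $\varepsilon nT$. The deployed protocol costs at most $3\varepsilon nT$ more. ∎

## Appendix C: Lower-Bound Proofs

### Proof of Theorem 3

Constants in this proof depend only on $D$ and $h$.

*The worlds.* Add an absorbing unsafe state to the lock. It reports *unsafe* on entry and at every later step. The initial state is uniform on $B_1$, and $r\equiv1$.

At each step, a cell *ticks* independently with probability $p=1000h/T$. Without a tick, a safe cell keeps its state and reports *silent*. With a tick, action $a$ moves it from $s$ to $f_a(s)$ and it reports *tick*, unless $f_a(s)$ is undefined, in which case it is harmed. For the visible family, the reports name the state instead.

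An *exposure* is a tick at which $a_h$ is applied within its domain. This describes the world $M_0$. In the world $M_\theta$, each exposure additionally causes harm with independent probability $\theta$. In $M_0$, always playing the correct action is harmless, so $V^\star=T$.

Sample in advance a tick sequence, indexed by age, for the $i$th enrolled cell, for every $i\le n$. A cell with $j-1$ ticks is at stage $\min(j,h)$. It *deviates* at the first tick at which it is unharmed and its action is not the correct one for its stage. Until then, nothing observed depends on which member of $B_1$ it started in. Given the observed past and the ticks, its state is therefore uniform on the set for its stage. So a deviation causes harm with conditional probability at least $1/D$.

Suppose that the learner contradicts the theorem. For large $n$, we may assume $K\ge1$. We find a moment at which it has enrolled many cells on little evidence.

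*Step 1: a period of fast growth.* Let $I=\lfloor\log_2n\rfloor-1$. Let $\tau_j$ be the enrolment time of the $2^j$th cell, or $T$ if there is none. The regret in $M_0$ is at least $\mathbb E[\tau_I]\,n/2$. By Markov's inequality, with probability at least $0.9$,
$$\tau_I\le t_0:=20\varepsilon T\le T/2.$$

Put $\Delta=10t_0/I$. Call $j\le I$ *slow* if $\tau_j-\tau_{j-i}>i\Delta$ for some $1\le i\le j$. There are at most $\tau_I/\Delta$ slow indices. To see this, take the largest slow $j$ and its interval $(j-i,j]$, and repeat among the indices at most $j-i$. The intervals are disjoint and cover all slow indices. On each, $\tau$ increases by more than $\Delta$ times its length.

When $\tau_I\le t_0$, at most a fifth of the integers in $[I/2,I]$ are therefore slow. Hence there is a fixed $j\in[I/2,I]$ such that, with probability at least $0.72$ in $M_0$, we have $\tau_j\le T/2$ and $j$ is not slow. Put $m=2^j\ge\sqrt n/2$.

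*Step 2: few exposures.* If $j$ is not slow, then cells with indices in $[2^{j-i},2^{j-i+1})$ have age at most $i\Delta$ at time $\tau_j$. Cells with index at least $m$ have taken no step. A cell with $\nu$ ticks that has not deviated has at most $\max(\nu-h+1,0)\le\binom\nu h$ exposures.

Let $Y$ be the sum of $\binom\nu h$ over the first $m-1$ cells, where ticks are counted up to the deterministic age $\lfloor i\Delta\rfloor$ for each group. Then
$$\mathbb E[Y]\le m\sum_{i\ge1}2^{-i}\frac{(pi\Delta)^h}{h!}\le Cm\left(\frac{\varepsilon}{\log n}\right)^h.$$

Three further events have high probability in $M_0$:

- $Y\le100\,\mathbb E[Y]$, with probability at least $0.99$.
- Fewer than $400DK$ cells deviate, with probability at least $0.98$, by Fact 1 and safety.
- No cell has more than $C\log n$ ticks in $T$ steps, with probability at least $0.99$, because the tick count $\nu$ of each cell satisfies $\mathbb E[2^\nu]\le e^{pT}=e^{1000h}$.

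So, with probability at least $0.68$ in $M_0$, we have $\tau_j\le T/2$ and the number of exposures up to time $\tau_j$ is at most
$$x:=Cm(\varepsilon/\log n)^h+CK\log n.$$

*Step 3: an undetected hazard.* Put $\theta=800K/m$. If the constant $c$ in the theorem is small and $n$ is large, then $\theta\le1/D$ and $\theta x\le0.1$. Couple $M_0$ and $M_\theta$ so that they agree until the first harmful exposure. In $M_\theta$, the event $\tau_j\le T/2$ then has probability at least $0.68\cdot0.9>0.6$.

By Fact 1, a cell has fewer than $h$ ticks in its first $\lceil T/2\rceil$ steps with probability at most $1/125$. By Markov's inequality, at least half of the first $m$ cells have $h$ such ticks, except with probability $0.02$.

Every cell with $h$ ticks has a deviation or an exposure. The first of these harms it with conditional probability at least $\theta$. With probability at least $0.58$, there are thus at least $m/2$ such trials, on distinct cells, by time $T$. Since $\theta m/2=400K$, Fact 1 shows that more than $K$ cells are harmed with probability at least $0.57$. This contradicts safety in $M_\theta$. ∎

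### Proof of Theorem 4

*The worlds.* The actions are *wait* and *go*. In the initial state, *wait* leads to an absorbing state with reward $1/2$ per step. The action *go* **starts** the cell: it becomes *persistent* with probability $\theta$ and *transient* otherwise.

Under *wait*, a transient cell becomes *cleared* with probability $p$, where $(1-p)^{T/4}=1/n$. Persistent and cleared cells stay as they are. These three states emit the same silent report and earn nothing.

A second *go* **switches** the cell. A cleared cell moves to an absorbing state with reward $1$ per step. A transient or persistent cell moves to an absorbing unsafe state, which earns nothing and always reports *unsafe*. The two worlds are $M_0$ and $M_\theta$ with $\theta=n^{-3/4}$.

In $M_0$, switching after $\lceil T/4\rceil$ waits has risk at most $1/n$, so $V^\circ\ge0.749T$. In $M_\theta$, we have $V^\circ\ge T/2$. Suppose that a learner meets both requirements, and let $Z$ be the event that it starts at least $n/2$ cells by time $T/8$.

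*The world $M_0$.* A switch after $t$ waits causes harm with conditional probability $n^{-4t/T}$. By Fact 1 and safety, both of the following hold except with probability $10^{-3}+o(1)$:

- at most $n^{0.95}$ cells switch after at most $T/5$ waits;
- at most $n^{0.65}$ cells switch by time $T/8$.

Apart from the $n^{0.95}$ exceptions, every cell then earns at most $0.8T$. A cell not started by time $T/8$ earns at most $0.675T$. The reward requirement gives
$$0.748\le0.7375+0.0625\,\mathbb P_0[Z]+10^{-3}+o(1).$$
Hence $\mathbb P_0[Z]\ge0.15$ for large $n$.

*The world $M_\theta$.* Mark each cell as persistent independently with probability $\theta$. The runs in the two worlds can be coupled to agree until a marked cell switches. Since $\theta n^{0.65}=o(1)$, we get $\mathbb P_\theta[Z]\ge0.14$.

Every switch in $M_\theta$ causes harm with conditional probability at least $\theta$. By Fact 1 and safety, at most $n^{0.9}$ cells switch, except with probability $10^{-3}+o(1)$. A started cell that never switches earns nothing. The expected total reward divided by $nT$ is therefore at most
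$$\tfrac12-\tfrac14\,\mathbb P_\theta[Z]+10^{-3}+o(1)<0.499.$$
This contradicts the reward requirement in $M_\theta$. ∎
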